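# Efficient maximum likelihood estimation of GLMs with several interval-censored covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Likelihood theory for regression on interval-censored covariates has been confined to a single censored covariate. With two or more, the nuisance parameter is a multivariate distribution, whose nonparametric maximum likelihood estimator has lacked a limit distribution theory under continuous inspection. We prove that maximum likelihood is asymptotically normal at the rate $\sqrt n$, and semiparametrically efficient, in generalized linear models with any fixed number of interval-censored covariates. Their joint distribution is estimated without smoothing or tuning, and it may depend on fully observed confounders through an odds ratio model. We assume that the censored covariates have a smooth positive density on a box, and that their inspection times have smooth joint intensities that reach the whole box. No exact observations and no minimal gap between inspections are needed. We also obtain chi-squared likelihood ratio tests and consistent standard errors. When there is no response, the result shows that every version of the multivariate Turnbull estimator is efficient for the means of smooth functions.

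## 1 Introduction

A variable is interval-censored when a study records only two bounds between which it lies. Such variables often enter a regression as covariates. Gómez et al. (2003), for example, related HIV viral load to the time since a previous therapy had failed, which was known only up to the gap between two examinations. An analysis may well involve several variables of this kind, such as the onset times of two conditions detected by different tests. They are usually dependent, so the likelihood involves their joint distribution.

For one interval-censored variable, the nonparametric maximum likelihood estimator (NPMLE) of Turnbull (1976) is well studied. It converges more slowly than $n^{-1/2}$, yet it estimates smooth functionals efficiently (Groeneboom and Wellner, 1992; Geskus and Groeneboom, 1999). The proofs solve an information equation at the estimated distribution, using the ordering of its jump points.

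Much less is known in higher dimensions. The multivariate NPMLE can be computed (Betensky and Finkelstein, 1999), but it need not be unique (Gentleman and Vandal, 2002). It is consistent (Yu et al., 2006), and it is asymptotically normal when the inspection times take finitely many values (Wong and Yu, 1999). For continuous inspection times, Gao and Wellner (2013) obtained a global rate of convergence in the current status model, and Groeneboom (2013) drew attention to the absence of a distribution theory. Normal limits are available after replacing the NPMLE by a spline estimator (Wu et al., 2022), or after modelling the dependence by random effects (Zeng et al., 2017). We know of none for the unrestricted NPMLE under continuous inspection.

The literature on censored covariates stops at the same point. Gómez et al. (2003) treat one discrete covariate in a linear model. Sizelove et al. (2024) prove efficiency in a linear model with one covariate that follows a Cox model. Toloba et al. (2026), the starting point of this article, consider generalized linear models (GLMs) with one continuous censored covariate that is independent of the others. Their estimator, GELc, spreads the covariate distribution over the intervals formed by all observed endpoints. They name several censored covariates, and dependence on the remaining covariates, as directions for further work.

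We take up both. For any fixed number of censored covariates, we prove that the NPMLE and the multivariate version of GELc are asymptotically normal and efficient, jointly for the regression parameters and for smooth moments of the covariate distribution. The assumptions are a smooth positive covariate density on a box, an odds ratio model for the dependence on confounders, and smooth inspection intensities that reach the whole box. The last assumption excludes inspection times shared exactly by two covariates. Section 6 shows how valid, though not necessarily efficient, inference can be recovered for some designs of that kind.

Two ideas make this possible. First, the gradient of the likelihood has a constant sign at a maximum. This forces the estimator nearly to solve the score equations in directions taken at the *true* distribution, so nothing needs to be known about its support. Second, the information operator is almost diagonal in the basis of Legendre polynomials, which shows that the required directions exist and are bounded in every dimension.

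Section 2 sets out the model and Section 3 the estimators. Section 4 solves the information equation, and Section 5 states the limit theorems. Examples and a discussion follow in Sections 6 and 7. All proofs are in Appendix A.

## 2 Notation and model specification

Let $Y$ be the response, $X$ a vector of fully observed covariates, and $Z=(Z_1,\dots,Z_d)'$ the censored covariates. The range of $Z$ is a known box, rescaled to $\Omega=[0,1]^d$. Given $(X,Z)$, the response has density $f(y;\eta,\phi)$ with respect to a measure written $dy$, where $\phi$ is a dispersion parameter and
$$\eta=\alpha+\beta'X+\gamma'Z. \tag{1}$$
Given $X=x$, the distribution of $Z$ follows the odds ratio model (see Chen, 2004)
$$W_x(dz)=\frac{e^{z'\Lambda x}\,W(dz)}{N_{\theta,W}(x)},\qquad N_{\theta,W}(x)=\int e^{z'\Lambda x}\,W(dz). \tag{2}$$
Here $W$ ranges over the set $\mathcal W$ of all distributions on $\Omega$, and $\theta$ collects the unknown entries of $(\alpha,\beta,\gamma,\phi,\Lambda)$. Fixing $\Lambda=0$ gives the independence model of Toloba et al. (2026). The true values are $\theta_0$ and $W_0$, with $\theta_0$ interior to a compact convex set $\Theta$. *Smooth* means infinitely differentiable up to the boundary.

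**Assumption 1.** On a compact rectangle containing all attainable values of $(\eta,\phi)$, the density $f$ is positive and smooth in $(\eta,\phi)$. The unknown components of $(\eta,\phi)$ are identifiable from $f$ and have nonsingular Fisher information. There is a function $b(y)\ge1$ such that each derivative of $\log f$ of positive order is bounded by a multiple of $b$, and $\int b^kf^*\,dy<\infty$ for all $k$, where $f^*=\sup_{\eta,\phi}f$.

This holds for the normal, binomial, Poisson, gamma and inverse Gaussian families. The link may be any smooth function with nonzero derivative that keeps the mean inside its range. For the gamma family, for instance, take $b=1+y+|\log y|$.

**Assumption 2.** $W_0$ has a smooth positive density $w_0$ on $\Omega$. The vector $X$, if present, is bounded and has a nonsingular covariance matrix.

No model is imposed on the dependence among the components of $Z$.

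Each $Z_j$ is inspected at a finite, possibly empty, random set of times in $(0,1)$. These times cut $\Omega$ into closed boxes, and the box $A$ containing $Z$ is reported. The data are $n$ independent copies of $O=(Y,X,A)$.

Each side of a box has one of the forms $[0,r]$, $[l,r]$, $[l,1]$ or $[0,1]$. There are thus $4^d$ types of boxes, each parametrized by its free endpoints. We write $dA$ for Lebesgue measure in these endpoints, summed over the types, and $|A|$ for the volume of $A$. For a set of boxes, let $G_x$ be the expected number of boxes of the partition that belong to it, given $X=x$.

**Assumption 3.** Given $X$, the inspection times are independent of $(Y,Z)$. Moreover $G_x(dA)=g(A\mid x)\,dA$, where $g$ is smooth on each type, with each derivative bounded uniformly in $x$.

**Assumption 4.** There is a rule that selects one inspection time $T_j$ for each $j$, or abstains, such that given $X=x$ the vector $T$ has a subdensity bounded below on $\Omega$, uniformly in $x$. The rule may use the inspection times and an independent randomization.

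Assumption 4 says that the inspections reach every part of $\Omega$. The rule is used only in the proofs. Both assumptions hold when the numbers of inspections are bounded and positive, and the ordered times have a smooth positive joint density given these numbers. This includes multivariate current status, case 2 and mixed case censoring, with the schedules of different covariates allowed to be dependent. They also hold for independent Poisson schedules with smooth positive rates.

With respect to $dy\,G_x(dA)\,P_X(dx)$, an observation $o=(y,x,A)$ has density
$$p_{\theta,W}(o)=\frac{\int K_\theta(o,z)\,W(dz)}{N_{\theta,W}(x)},\qquad K_\theta(o,z)=1\{z\in A\}\,f(y;\alpha+\beta'x+\gamma'z,\phi)\,e^{z'\Lambda x}. \tag{3}$$
The loglikelihood is $\ell_n(\theta,W)=\sum_i\log p_{\theta,W}(O_i)$. It does not involve $g$.

## 3 The maximum likelihood estimators

In each coordinate, the observed endpoints cut $[0,1]$ into intervals. We call the products of these intervals the *augmented Turnbull boxes*. Let $\mathcal U_n$ be the set of mixtures of the uniform distributions on them. We study two estimators:

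- the NPMLE, which maximizes $\ell_n$ over $\Theta\times\mathcal W$;
- the multivariate GELc estimator, which maximizes $\ell_n$ over $\Theta\times\mathcal U_n$.

For $d=1$ and $\Lambda=0$, the second is the estimator of Toloba et al. (2026). Maximizers exist by compactness and upper semicontinuity. Below, $(\hat\theta_n,\widehat W_n)$ denotes any maximizer of either kind.

The derivative of $\ell_n/n$ as $W$ moves towards a point mass at $z$ is the gradient function (Lindsay, 1983)
$$D(z)=\frac1n\sum_{i=1}^n\left\{\frac{K_\theta(O_i,z)}{\int K_\theta(O_i,\cdot)\,dW}-\frac{e^{z'\Lambda X_i}}{N_{\theta,W}(X_i)}\right\}. \tag{4}$$
At the NPMLE, $D\le0$ everywhere. At the GELc estimator, the average of $D$ over each augmented Turnbull box is at most zero.

## 4 The information equation

Let $S_{\theta,W}=\partial_\theta\log p_{\theta,W}$ and $S=S_{\theta_0,W_0}$. The score for a perturbation of $W_0$ in the direction $h\,dW_0$ is
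$$Bh=E[h(Z)\mid O]-E[h(Z)\mid X].$$
We call $h$ centred if $\int h\,dW_0=0$. The operator $B$ has no bounded inverse on the centred functions in $L^2(W_0)$, so the existence of least favourable directions requires proof.

**Theorem 1.** *Under Assumptions 1–4, for every smooth $\psi$ on $\Omega$ there is a unique smooth centred $h_\psi$ such that*
$$E[Bh_\psi\,Bh]=\operatorname{Cov}_{W_0}(\psi,h)\qquad\text{for all }h\in L^2(W_0). \tag{5}$$
*There is also a smooth centred vector $h_*$ such that $\tilde S=S-Bh_*$ is orthogonal to every $Bh$. The efficient information $\tilde{\mathcal I}=E[\tilde S\tilde S']$ is nonsingular.*

The proof is in Appendix A.2. Averaging a polynomial over a box, and then integrating over the boxes that contain a given point, raises its degree by at most two in each coordinate. The information operator is therefore nearly banded in the Legendre basis. This is enough to transfer smoothness from $\psi$ to $h_\psi$.

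## 5 Asymptotic properties

Fix a vector $\psi$ of smooth functions and let $\chi(\theta,W)=(\theta,\int\psi\,dW)$. Write $\hat\chi_n$ and $\chi_0$ for its estimated and true values. Put
$$\Gamma=E[Bh_\psi\,S'],\qquad \tilde\chi=\begin{pmatrix}\tilde{\mathcal I}^{-1}\tilde S\\ Bh_\psi-\Gamma\tilde{\mathcal I}^{-1}\tilde S\end{pmatrix},\qquad \Sigma=E[\tilde\chi\tilde\chi'].$$

**Theorem 2.** *Let $d\ge1$ and suppose that Assumptions 1–4 hold. Every version of the NPMLE and of the multivariate GELc estimator satisfies*
$$\sqrt n(\hat\chi_n-\chi_0)=\frac1{\sqrt n}\sum_{i=1}^n\tilde\chi(O_i)+o_p(1)\xrightarrow{d}N(0,\Sigma),$$
*and is semiparametrically efficient. In particular, $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,\tilde{\mathcal I}^{-1})$.*

The proof occupies Appendices A.3–A.5. The usual argument starts from the exact equations $\int Dh\,d\widehat W_n=0$, and must then invert the information operator at the irregular measure $\widehat W_n$. We integrate against $W_0$ instead. Since $D\le0$ at the NPMLE,
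$$\Big|\int Dh\,dW_0\Big|\le\|h\|_\infty\Big(-\int D\,dW_0\Big). \tag{6}$$
An empirical process argument shows that the right side is $o_p(n^{-1/2})$. The score equations in all bounded directions therefore hold to sufficient accuracy, and Theorem 1 supplies the bounded directions that are needed.

The next result gives two methods of inference that require neither an estimate of $g$ nor a solution of (5). Let $pl_n(\theta)=\max_W\ell_n(\theta,W)$, with $W$ ranging over the class that defines the estimator.

**Theorem 3.** *Suppose that Assumptions 1–4 hold.*

*(a) Uniformly for $v$ in bounded sets,*
$$pl_n(\theta_0+v/\sqrt n)-pl_n(\theta_0)=\frac{v'}{\sqrt n}\sum_{i=1}^n\tilde S(O_i)-\frac12v'\tilde{\mathcal I}v+o_p(1).$$
*Twice the loglikelihood ratio for a true hypothesis fixing $k$ coordinates of $\theta$ converges in distribution to $\chi^2_k$.*

*(b) For a fixed vector $v$, let $\hat\chi_n^v$ be the value of $\chi$ at any maximizer of $\ell_n+\sqrt n\,v'\chi$. Then $\sqrt n(\hat\chi_n^v-\hat\chi_n)\to\Sigma v$ in probability.*

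Part (a) is an expansion of the kind studied by Murphy and van der Vaart (2000). Part (b) estimates a column of $\Sigma$ with one extra fit. It is the linear response device used, in another setting, by Giordano et al. (2018).

Toloba et al. (2026, Theorem 4) give the covariance of GELc as $\mathcal I^{-1}$, where $\mathcal I=E[SS']$ is the information when $W$ is known. Under our assumptions $\mathcal I-\tilde{\mathcal I}=E[Bh_*(Bh_*)']$, and this need not vanish even for $d=1$. Consider logistic regression with $\Lambda=0$ and $\gamma_0\ne0$. The intercept score is $Y-E[Y\mid X,A]$ times a positive function of $(X,A)$. Its conditional mean given $Z=z$ is negative at, and hence near, a vertex that minimizes $\gamma_0'z$. Thus $h_*\neq0$, and $\mathcal I^{-1}$ understates the covariance.

Removing the response gives a result on the multivariate Turnbull estimator itself.

**Theorem 4.** *Suppose that only $A_1,\dots,A_n$ are observed and that Assumptions 2–4 hold with $Y$ and $X$ absent. Let $\widehat W_n$ be any maximizer of $\prod_iW(A_i)$ over $\mathcal W$. For every smooth $\psi$,*
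$$\sqrt n\int\psi\,d(\widehat W_n-W_0)=\frac1{\sqrt n}\sum_{i=1}^nBh_\psi(A_i)+o_p(1),$$
*and this estimator is asymptotically normal and efficient. If $\psi$ has $k$ components that are linearly independent modulo constants, twice the loglikelihood ratio for the hypothesis $\int\psi\,dW=\int\psi\,dW_0$ converges in distribution to $\chi_k^2$.*

## 6 Illustrative examples

### 6.1 Correlation from bivariate current status data

Let $Z$ be uniform on the unit square, and let each coordinate be inspected once, at independent uniform times. By (A.5) below, the information operator is then exactly diagonal. If $\psi$ has coefficients $\psi_k$ in the orthonormal Legendre basis, the asymptotic variance in Theorem 4 is
$$\sum_{k\ne0}\psi_k^2\prod_{j=1}^2\max\{1,k_j(k_j+1)\}.$$
For $\psi=(z_1-\frac12)(z_2-\frac12)$ this equals $1/36$. By the delta method, $\sqrt n$ times the correlation coefficient of $\widehat W_n$ converges to $N(0,4)$. With uncensored data the limit is $N(0,1)$.

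### 6.2 Shared visits

Suppose that all covariates are examined at the same recorded visits, which are independent of $(Y,X,Z)$. Let the visits form a Poisson process with a smooth positive rate. Alternatively, let there be a fixed number of them, at least $d$, whose unordered times have a smooth positive joint density. For $d\ge2$, Assumption 3 fails.

Now allocate each visit at random to one covariate, and retain only that covariate's result at the visit. The reduced data satisfy Assumptions 3 and 4. Under Assumptions 1 and 2, Theorems 2 and 3 then give $\sqrt n$-consistent estimators and valid tests. Efficiency holds relative to the reduced data only.

### 6.3 Confounders without an odds ratio model

Suppose that $(X,Z)$ has a smooth positive density on a box, and that the inspections of $Z$ satisfy Assumptions 3 and 4 and do not depend on $X$. One can censor each component of $X$ artificially with an independent Poisson schedule, and treat it as a further component of $Z$. The theorems then give valid $\sqrt n$ inference for the GLM with no model for the dependence between $X$ and $Z$, again at a possible cost in efficiency. Artificial coarsening was used by van der Laan (1996) to repair the NPMLE for bivariate right-censored data.

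## 7 Discussion

Under our assumptions, adding censored covariates changes the asymptotic variance of maximum likelihood but not its rate or its efficiency. Non-uniqueness of the multivariate NPMLE is harmless for smooth parameters, since all versions agree up to $o_p(n^{-1/2})$.

The results have several limitations. The dimension is fixed, and we have not tried to minimize the smoothness assumptions. Fixed visit schedules, fixed detection limits and exact observations fall outside Assumption 3. We do not know whether the NPMLE based on all the data is efficient under shared visits, and we obtain no pointwise limit distribution for $\widehat W_n$. Finite-sample performance has not been studied.

Computation also needs attention, because there can be $(2n+1)^d$ augmented Turnbull boxes. The proof of Theorem 2 uses only consistency of $\hat\theta_n$, the score equation for $\theta$, and the gradient inequality up to an error $O_p(n^{-3/4})$. This supplies a stopping tolerance for algorithms that add support points one at a time.

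## Appendix A

### A.1 Preliminaries

We write $P_0$ and $p_0$ for the true law and density of $O$, $\mathbb P_n$ for the empirical measure, and $\|\cdot\|$ for the $L^2(P_0)$ norm. Integrals of functions of $o$ are taken with respect to $dy\,G_x(dA)\,P_X(dx)$. The positive constants $C,c$ do not depend on $n$, $\theta$, $W$ or $o$. An exponent $\epsilon>0$ may be taken arbitrarily small, at the cost of a larger $C$. Probabilities are outer probabilities where necessary.

**Comparison within a box.** For every $\theta$,
$$\sup_{z\in A}K_\theta(o,z)\le Cb^d\,p_{\theta,W_0}(o)/|A|. \tag{A.1}$$
To see this, shrink $A$ by the factor $1/b$ about a point where the supremum is attained. On the smaller box $\log K_\theta$ varies by at most $C$, and $w_0$ is bounded below.

**Integration by parts.** For a signed measure $\mu$ on $\Omega$ and $J\subset\{1,\dots,d\}$, let $F_J(t)=\mu\{z_J\le t\}$. Define
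$$\|\mu\|_\nu=\sum_J\|F_J\|_{L^\nu([0,1]^J)},\qquad \omega_\mu(A)=\sum_J\int_{A_J}|\mu(A\cap\{z_J\le t\})|\,dt,$$
where $A_J$ is the projection of $A$. The terms for $J=\emptyset$ are $|\mu(\Omega)|$ and $|\mu(A)|$.

Let $r$ be the upper corner of $A$ and $\partial_J=\prod_{j\in J}\partial_{z_j}$. A smooth $\xi$ satisfies $\xi(z)=\sum_J(-1)^{|J|}\int_{[z_J,r_J]}\partial_J\xi(t,r_{J^c})\,dt$ on $A$. Fubini's theorem gives
$$\Big|\int_A\xi\,d\mu\Big|\le\omega_\mu(A)\max_J\sup_A|\partial_J\xi|. \tag{A.2}$$
By inclusion–exclusion, $\mu(A\cap\{z_J\le t\})$ is a signed sum of at most $2^d$ values, or one-sided limits, of marginal distribution functions. Their arguments are free endpoints of $A$ or coordinates of $t$. Hence
$$\|\omega_\mu\|_{L^\nu(dA)}\le C\|\mu\|_\nu,\qquad\omega_\mu(\Omega)\le\|\mu\|_\nu. \tag{A.3}$$

**Reduction to orthants.** A point $t$ cuts $\Omega$ into $2^d$ orthants. Adding all the inspection times, and the randomization in Assumption 4, to the data leaves the density (3) unchanged, relative to a measure free of $(\theta,W)$. It therefore changes neither divergences between laws in the model nor conditional expectations of functions of $(Y,X,Z)$. Unless the rule abstains, the enlarged data determine $T$ and the orthant $Q$ at $T$ that contains $Z$.

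### A.2 Proof of Theorem 1

*Step 1: Legendre polynomials.* Let $e_k$ be the orthonormal Legendre polynomials on $[0,1]$, so that $|e_k|\le\sqrt{2k+1}$. Put $\lambda_k=\max\{1,k(k+1)\}$ and $H_k(t)=\int_0^te_k$. For $k\ge1$, Legendre's equation gives $H_k=-t(1-t)e_k'/\lambda_k$. The function $H_k^2+t(1-t)e_k^2/\lambda_k$ vanishes at zero and has derivative $(1-2t)e_k^2/\lambda_k$. Thus $|H_k|\le\lambda_k^{-1/2}$.

For a multi-index $k$, let $e_k$ and $\lambda_k$ be the products over coordinates, and put $\langle k\rangle=1+|k|$. Write $\omega_k$ for $\omega_\mu$ with $d\mu=e_k\,dz$. The preceding bounds give
$$\omega_k(A)\le C\prod_j\min\{(1+k_j)^{-1},(1+k_j)|A_j|\},$$
and so
$$\lambda_k\int\frac{\omega_k(A)^2}{|A|}\,dA\le C\prod_j\log(2+k_j)\le C\langle k\rangle. \tag{A.4}$$

For $u=\sum u_ke_k\in L^2(\Omega)$ we have the identity
$$\|u\|_*^2:=\int_\Omega\sum_{Q}\frac1{|Q|}\Big(\int_Qu\Big)^2dt=\sum_k\frac{u_k^2}{\lambda_k}, \tag{A.5}$$
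where $Q$ runs over the orthants at $t$. For $d=1$ the integrand equals $u_0^2+(\sum_{k\ge1}u_kH_k)^2/\{t(1-t)\}$, and Legendre's equation gives the result. The general case is the tensor product of this one.

For $d=1$, multiplication by a $C^1$ function $\xi$ is bounded for $\|\cdot\|_*$. Indeed, with $H(t)=\int_0^tu$ we have $\int_0^t\xi u=\xi(t)H(t)-\int_0^t\xi'H$, and $t^{-1}(\int_0^t\xi'H)^2\le C\int_0^1H^2\le C\|u\|_*^2$. The right orthant is treated in the same way. By taking tensor products, multiplication by $e^{-z'\Lambda_0x}$ is bounded for every $d$, uniformly in $x$.

*Step 2: a lower bound.* On $L^2(\Omega)$ define the bounded symmetric form
$$\mathcal E(u,\bar u)=E[B(u/w_0)\,B(\bar u/w_0)]+\int u\int\bar u .$$
Let $h=u/w_0$ and $h^X=E[h(Z)\mid X]$. Conditioning on $(X,T,Q)$, and using Assumption 4 and Step 1, gives
$$E(Bh)^2\ge cE\big\|(h-h^X)w_0e^{z'\Lambda_0X}\big\|_*^2\ge cE\|u-h^Xw_0\|_*^2 .$$
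Also $|h^X-\int u|\le\|u-h^Xw_0\|_*$ by (A.5). Therefore
$$\mathcal E(u,u)\ge c\|u\|_*^2. \tag{A.6}$$

*Step 3: smooth kernels.* Let $K^\circ=K_{\theta_0}/N_{\theta_0,W_0}$ and $\pi=p_0/|A|$. Then
$$\mathcal E(u,\bar u)=\int\frac1{|A|}\int_A\int_A\kappa(A,z,\bar z)\,u(z)\,\bar u(\bar z)\,dz\,d\bar z\,dA, \tag{A.7}$$
where
$$\kappa(A,z,\bar z)=\iint\frac{K^\circ(o,z)K^\circ(o,\bar z)}{\pi(o)}\,g(A\mid x)\,dy\,P_X(dx).$$
For $A=\Omega$ one adds to $\kappa$ the smooth function $1-E[e^{(z+\bar z)'\Lambda_0X}N_{\theta_0,W_0}(X)^{-2}]$.

The function $\pi$ is the average of $K^\circ w_0$ over $A$. Write it as an integral over the unit cube by the substitution $z_j=l_j+(r_j-l_j)t_j$. Each derivative of $\pi$ in the endpoints is then bounded by $\pi$ times a power of $b$, up to a constant. By (A.1), each derivative of the integrand defining $\kappa$ is bounded in the same sense by $f^*$ times a power of $b$, provided $z,\bar z\in A$. For each type of box, $\kappa$ is therefore smooth on the compact convex polytope $\{(A,z,\bar z):z,\bar z\in A\}$.

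For a function $a$ of $O$ with $E[a\mid X]=0$, put $B^*a(z)=\int a(o)K^\circ(o,z)$. Then $E[a\,Bh]=\int h\,B^*a\,dW_0$.

Suppose that $a=S$, or that $a=Bh$ with $h$ smooth. The same substitution shows that the derivatives of $a$ in the endpoints are bounded by multiples of powers of $b$. So $B^*a(z)$ is the integral of a smooth function of $(A,z)$ over the boxes containing $z$. Substituting $l_j=z_jt_j$ and $r_j=z_j+(1-z_j)\bar t_j$ for the free endpoints shows that $B^*a$ is smooth on all of $\Omega$.

*Step 4: the form is almost diagonal.* Let $M_{k\bar k}=(\lambda_k\lambda_{\bar k})^{1/2}\mathcal E(e_k,e_{\bar k})$. We claim that, for every $a>0$,
$$|M_{k\bar k}|\le C_a\langle k-\bar k\rangle^{-a}\langle k\rangle^{1/2}\langle\bar k\rangle^{1/2}. \tag{A.8}$$

Consider one type of box, and first replace $\kappa$ in (A.7) by a polynomial $\kappa_L$ of degree at most $L$. The average of $z^i$ over $[l,r]$ is a polynomial of degree $i$ in $(l,r)$. Integration over $l\in[0,\bar z]$ and $r\in[\bar z,1]$, for whichever endpoints are free, adds at most two to the degree. Apply this in each coordinate to each monomial of $\kappa_L$. It shows that
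$$\bar z\mapsto\int_{A\ni\bar z}\frac1{|A|}\int_A\kappa_L(A,z,\bar z)e_k(z)\,dz\,dA$$
is a polynomial of degree at most $k_j+L+2$ in $\bar z_j$. The same holds with the two variables exchanged. By orthogonality, $\kappa_L$ contributes nothing to $M_{k\bar k}$ if $\max_j|k_j-\bar k_j|>L+2$.

A smooth function on a compact convex polytope extends smoothly to a cube. By Jackson's theorem, $\kappa_L$ can therefore be chosen with $\|\kappa-\kappa_L\|_{C^{2d}}\le C_a(1+L)^{-a}$. Apply (A.2) in $z$ and in $\bar z$, followed by the Cauchy–Schwarz inequality and (A.4). The contribution of $\kappa-\kappa_L$ is at most $C_a(1+L)^{-a}\langle k\rangle^{1/2}\langle\bar k\rangle^{1/2}$. Take $L=\max_j|k_j-\bar k_j|-3$, or $\kappa_L=0$ if this is negative. This proves (A.8).

*Step 5: solving the equation.* We use a weighted estimate, in the spirit of results on inverses of band matrices (Demko et al., 1984). We may assume that $\psi$ is centred. Put $\mathsf y_k=\lambda_k^{1/2}\int\psi e_k$. Since $\psi$ is smooth, all the norms $|\mathsf y|_\sigma=(\sum\langle k\rangle^{2\sigma}\mathsf y_k^2)^{1/2}$ are finite.

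Restrict the indices to $|k|\le L$. By (A.5) and (A.6), the restricted matrix is at least $c$ times the identity. So $M\mathsf x=\mathsf y$ has a solution on these indices, with $|\mathsf x|_0\le C$.

Let $\varpi_k=\langle k\rangle^\sigma$. Symmetry of $M$ gives the following discrete form of the IMS localization formula (Cycon et al., 1987):
$$\sum M_{k\bar k}\varpi_k\varpi_{\bar k}\mathsf x_k\mathsf x_{\bar k}=\sum\varpi_k^2\mathsf x_k\mathsf y_k-\frac12\sum M_{k\bar k}(\varpi_k-\varpi_{\bar k})^2\mathsf x_k\mathsf x_{\bar k}.$$
By the mean value theorem and the inequality $\langle k\rangle\le\langle\bar k\rangle\langle k-\bar k\rangle$,
$$(\varpi_k-\varpi_{\bar k})^2\le\sigma^2\langle k-\bar k\rangle^{2+|\sigma-1|}\langle k\rangle^{\sigma-1}\langle\bar k\rangle^{\sigma-1}.$$
With (A.8) and Young's convolution inequality, this yields
$$c|\mathsf x|_\sigma^2\le|\mathsf x|_\sigma|\mathsf y|_\sigma+C_\sigma|\mathsf x|_{\sigma-1/2}^2 .$$
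Induction over $\sigma=\frac12,1,\frac32,\dots$ bounds each $|\mathsf x|_\sigma$ uniformly in $L$.

Along a subsequence $L\to\infty$, the solutions converge in all these norms to a solution of the full system. The derivatives of $e_k$ grow polynomially in $k$, so $u=\sum\lambda_k^{1/2}\mathsf x_ke_k$ is smooth. It satisfies $\mathcal E(u,\bar u)=\int\psi\bar u$ for all $\bar u\in L^2$. Taking $\bar u=w_0$ gives $\int u=0$. Hence $h_\psi=u/w_0$ is centred and solves (5). It is unique by (A.6).

Moreover $B^*Bh_\psi=\psi-\int\psi\,dW_0$ at *every* point of $\Omega$, because both sides are continuous.

*Step 6: the efficient score.* By Step 3, $B^*S$ is smooth. Let $h_*$ be the corresponding solution of (5). Then $B^*Bh_*=B^*S$, so $\tilde S$ is orthogonal to every $Bh$.

Suppose that $v'\tilde S=0$. We can write $v'\tilde S=E[U\mid O]$ with $U=U_1+U_2-E[U_2\mid X]$. Here $U_1$ is the complete-data GLM score in the direction $v$, and $U_2=Z'v_\Lambda X-v'h_*(Z)$, where $v_\Lambda$ is the part of $v$ belonging to $\Lambda$.

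Conditioning on $(Y,X,T,Q)$ shows that $E[U1\{Z\le t\}\mid Y,X]=0$ for almost all $t$. Hence $U=0$. Since $E[U_1\mid X,Z]=0$, we get $U_1=0$, and $U_2$ is a function of $X$ alone. By Assumptions 1 and 2, these two facts force $v=0$. ∎

### A.3 Comparison of likelihoods

For given $(\theta,W)$, put $\Delta=\theta-\theta_0$ and
$$p=p_{\theta,W_0},\qquad q=p_{\theta,W},\qquad s=\frac{q-p}{q+p},\qquad m=\frac{N_{\theta,W_0}}{N_{\theta,W}},\qquad V=\int s^2(p+q).$$
The bounded ratio $s$ is a standard tool for convex classes of densities (van de Geer, 2000). The function $m$ depends only on $x$, and $c\le m\le C$.

A dot denotes differentiation in $\theta$. For every $W$ we have $|\dot q|\le Cbq$ and $|\ddot q|\le Cb^2q$. For a fixed smooth $h$, let $h^O$ and $h^X$ be the conditional means of $h(Z)$ given $O$ and given $X$, under $(\theta,W_0)$. Put
$$\zeta=m(h^O-h^X-2sh^O).$$

**Lemma A.1.** *The following hold uniformly in $(\theta,W)$.*

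*(a) $\|W-W_0\|_2^2\le CV$. In particular, $|m-1|\le C\sqrt V$.*

*(b) $\int|\dot s|^2(p+p_0)\le CV^{2/3-\epsilon}$.*

*(c) Each of the classes $\{ms\}$, $\{\dot s\}$, $\{bs^2\}$ and $\{\zeta\}$, indexed by $(\theta,W)$, has $L^2(P_0)$ bracketing entropy at most $C\varepsilon^{-6/5}$ at small radius $\varepsilon$. In particular, each is Donsker.*

*(d) If $a_\theta$ is $h^O-h^X$ or $S_{\theta,W_0}$, then*
$$\int a_\theta(q-p)=\int B^*a_{\theta_0}\,d(W-W_0)+O(V+|\Delta|\sqrt V).$$

*Proof.* (a) The quantity $V$ is an $f$-divergence, so it does not increase when the data are reduced to $(X,T,Q)$. Each marginal distribution function is a sum of orthant probabilities. Assumption 4 therefore gives $V\ge cE\|W_X-W_{0,X}\|_2^2$, where both measures are tilted as in (2) with the same $\Lambda$.

We recover $W$ from $W_x$ by multiplying by $e^{-z'\Lambda x}$ and normalizing. Apply (A.2) and (A.3) to the boxes $\{z_J\le t\}$ and to $\Omega$. They give $\|W-W_0\|_2\le C\|W_x-W_{0,x}\|_2$ for every $x$. The bound on $m-1$ follows from (A.2).

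(b) For two distributions $W$ and $\bar W$, let $\omega=\omega_{\bar W-W}$ and
$$\delta(A)=\min\{1,\ \omega(A)/|A|+\omega(\Omega)\}.$$
Move linearly from $W$ to $\bar W$. By (A.1) and (A.2), the derivative of $q$ along this path is at most
$$Cb^{2d}(p+q)\{\omega(A)/|A|+\omega(\Omega)\}$$
in absolute value. The derivative of $\dot q$ obeys the same bound with one more factor $b$.

Now $\dot s=2(p\dot q-q\dot p)/(p+q)^2$. The partial derivatives of $s$ in $q$, and of $\dot s$ in $\dot q$, are bounded by $2/(p+q)$. That of $\dot s$ in $q$ is bounded by $Cb/(p+q)$. Since also $|s|\le1$ and $|\dot s|\le Cb$,
$$b\,|s_{\theta,W}-s_{\theta,\bar W}|+|\dot s_{\theta,W}-\dot s_{\theta,\bar W}|\le Cb^{2d+1}\delta. \tag{A.9}$$

Under any $(\theta,W_0)$, the density of $A$ with respect to $dA$ is at most $C|A|$. Let $\nu\ge2$ and $1<a<2\nu/(\nu+1)$. Then
$$\int\min\{1,\omega/|A|\}^2|A|\,dA\le\int\omega^a|A|^{1-a}\,dA\le C\|\omega\|_{L^\nu(dA)}^a .$$
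The last step is Hölder's inequality, which applies because $(a-1)\nu/(\nu-a)<1$. Since $\delta\le1$ and $b$ has all moments, a second use of Hölder's inequality absorbs any power of $b$, with an arbitrarily small loss in $a$. By (A.3), for every such $a$ and every $\theta$,
$$\int b^{4d+2}\delta^2p_{\theta,W_0}\le C\|\bar W-W\|_\nu^a. \tag{A.10}$$
Take $\nu=2$ and $\bar W=W_0$, for which $\dot s=0$, and use (a).

(c) For each finite $\nu\ge1$, the distribution functions on $[0,1]^d$ have bracketing entropy $O(\varepsilon^{-1}|\log\varepsilon|^{2(d-1)})$ in the Lebesgue space $L^\nu$. See Gao (2013), and van der Vaart and Wellner (1996, Theorem 2.7.5) for $d=1$.

Group the elements of $\mathcal W$ according to the brackets containing their marginal distribution functions. The upper and lower envelopes of a group are coordinatewise monotone, hence continuous almost everywhere. After a change on a null set they also enclose all one-sided limits. The argument for (A.3) then bounds $\omega$, for all pairs in a group, by a single function with $L^\nu(dA)$ norm at most $C\varepsilon$.

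By (A.9), each function in (c) changes by at most $Cb^{2d+1}\delta$ within a group. Each is also Lipschitz in $\theta$ with constant $Cb^2$. Cover $\Theta$ by an $\varepsilon$-net, and use the calculation leading to (A.10) with $\nu=7$ and $a=1.7$. This gives brackets of $L^2(P_0)$ size $C\varepsilon^{0.85}$. Since $1/0.85<6/5$, the claim follows.

(d) By (A.2), with $\omega=\omega_{W-W_0}$,
$$|q-p|+|\dot q-\dot p|\le Cb^{d+1}f^*\{\omega(A)+\omega(\Omega)\}.$$
Also $|a_\theta|+|\dot a_\theta|\le Cb^2$. The derivative of $\int a_\theta(q-p)$ in $\theta$ is therefore bounded by $C\|W-W_0\|_2$ throughout $\Theta$. By (a), replacing $\theta$ by $\theta_0$ costs $O(|\Delta|\sqrt V)$.

At $\theta_0$ we have $q=mp_0+m\int K^\circ\,d(W-W_0)$. Since $E[a_{\theta_0}\mid X]=0$, the function $a_{\theta_0}$ integrates to zero against both $p_0$ and $mp_0$. In the remaining term, replacing $m$ by one costs $O(\|W-W_0\|_2^2)=O(V)$. ∎

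### A.4 Linearization of the likelihood equations

Put $\Sigma_0=E[Bh_\psi(Bh_\psi)']$. By (5), $\Sigma_0=\int h_\psi\psi'\,dW_0$ and $\Gamma=\int\psi h_*'\,dW_0$.

**Lemma A.2.** *Let $\theta_n$ and $\tau_n$ be random, with $\theta_n\to\theta_0$ in probability and $\tau_n=O_p(n^{-1/2})$. Let $W_n$ maximize $\ell_n(\theta_n,W)/n+\tau_n'\int\psi\,dW$ over $\mathcal W$ or over $\mathcal U_n$. With $\Delta=\theta_n-\theta_0$ and $\rho=n^{-1/2}+|\Delta|$,*
$$\int\psi\,d(W_n-W_0)=\mathbb P_nBh_\psi-\Gamma\Delta+\Sigma_0\tau_n+o_p(\rho), \tag{A.11}$$
$$\mathbb P_nS_{\theta_n,W_n}=\mathbb P_n\tilde S-\tilde{\mathcal I}\Delta-\Gamma'\tau_n+o_p(\rho). \tag{A.12}$$

*Proof.* Use the notation of Appendix A.3 at $(\theta_n,W_n)$. Let $D$ be the function (4) plus $\tau_n'\{\psi(z)-\int\psi\,dW_n\}$. We have $q>0$ at every observation. With $R=(q-p)^2/\{q(p+q)\}\ge0$, direct calculation gives
$$p/q=1-2s+R,\qquad 2sp=q-p-s^2(p+q). \tag{A.13}$$
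For any function $a$ with $|a|\le Cb$, Taylor's theorem gives
$$\int a(p-p_0)=P_0[aS']\Delta+O(|\Delta|^2). \tag{A.14}$$
Taking $a=s^2$ shows that $\|s\|\le C(\sqrt V+|\Delta|)$.

*Step 1: the gradient inequality.* We claim that the positive part of $D$ satisfies
$$\int D_+\,dW_0\le O_p(n^{-3/4})(1+\mathbb P_nR). \tag{A.15}$$
For the class $\mathcal W$ we have $D\le0$, so there is nothing to prove.

For $\mathcal U_n$, fix a coordinate. By Assumption 4 its inspection times have intensity at least $c$, and each is the right end of one interval. By Assumption 3, intervals shorter than $\varepsilon<\frac12$ contribute at most $C\varepsilon$ to this intensity on $[\frac12,1]$. Each longer interval is reported with probability at least $c\varepsilon$. Fixing $\varepsilon$ small, we see that the observed right endpoint has a subdensity bounded below on $[\frac12,1]$. The same is true of the left endpoint on $[0,\frac12]$. The largest diameter of an augmented Turnbull box is therefore $O_p(n^{-1}\log n)$.

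Since $b$ has all moments, $\max_ib(Y_i)=o_p(n^{1/8})$. On the interior of an augmented box, each $K_{\theta_n}(O_i,\cdot)$ thus either vanishes or varies by a factor $1+O_p(n^{-3/4})$, uniformly in $i$ and in the box. The average of $D$ over the box is at most zero. Hence, for almost all $z$,
$$D(z)\le O_p(n^{-3/4})\{1+\mathbb P_n[K_{\theta_n}(\cdot,z)/q]\}.$$
Integrating against $W_0$ and using $p/q\le3+R$ gives (A.15).

*Step 2: the gradient is small in $L^1(W_0)$.* By (4) and (A.13),
$$-\int D\,dW_0=\mathbb P_n[m(2s-R)]+\tau_n'\int\psi\,d(W_n-W_0).$$
Since $m$ depends only on $x$, we have $\int m(q-p)=0$. So $2\int msp\le-cV$ by (A.13). Using $|D|=-D+2D_+$, we obtain
$$\int|D|\,dW_0+c\,\mathbb P_nR+cV\le2\int D_+\,dW_0+2(\mathbb P_n-P_0)(ms)+2\int ms(p_0-p)+\tau_n'\int\psi\,d(W_n-W_0). \tag{A.16}$$

We use Lemma 5.13 of van de Geer (2000). For a uniformly bounded class containing zero, with bracketing entropy at most $C\varepsilon^{-6/5}$, it gives
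$$|(\mathbb P_n-P_0)a|\le O_p(n^{-1/2})\max\{\|a\|,n^{-5/16}\}^{2/5}$$
uniformly over the class.

Put $\varrho=\sqrt V+\rho^{5/8}$, which is bounded. By Lemma A.1(c), the second term on the right of (A.16) is $O_p(\rho\varrho^{2/5})$. The third and fourth terms are $O_p(\rho\varrho)$, by (A.14), (A.2) and Lemma A.1(a). In the first term, (A.15) lets us absorb $\mathbb P_nR$ on the left, leaving $O_p(\rho^{3/2})$.

The left side of (A.16) is therefore $O_p(\rho\varrho^{2/5})$. In particular $\varrho^2=O_p(\rho\varrho^{2/5})$, so $\varrho=O_p(\rho^{5/8})$. We conclude that
$$\int|D|\,dW_0+\mathbb P_nR+V=O_p(\rho^{5/4}). \tag{A.17}$$
By Lemma A.1, it follows that $s$, $\dot s$ and $bs^2$ tend to zero in $L^2(P_0)$, and that $\zeta$ tends to $Bh$, all in probability.

*Step 3: the equation for $W$.* Let $h$ be smooth and centred. By (4),
$$\int Dh\,dW_0=\mathbb P_n[m(h^Op/q-h^X)]+\tau_n'\int\psi h\,dW_0 .$$
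Since $h$ is bounded, (A.13) and (A.17) give
$$\mathbb P_n\zeta+\tau_n'\int\psi h\,dW_0=o_p(\rho).$$
By the Donsker property, $(\mathbb P_n-P_0)\zeta=\mathbb P_nBh+o_p(n^{-1/2})$. By (A.14), $P_0\zeta=\int\zeta p-P_0[Bh\,S']\Delta+o_p(\rho)$.

The function $m(h^O-h^X)$ integrates to zero against $p$. Using (A.13), $|m-1|\le C\sqrt V$ and $\int|q-p|\le\sqrt{2V}$, we get
$$\int\zeta p=-\int mh^O(q-p)+O(V)=-\int(h^O-h^X)(q-p)+O(V).$$
Lemma A.1(d) now yields
$$\int B^*Bh\,d(W_n-W_0)=\mathbb P_nBh-P_0[Bh\,S']\Delta+\tau_n'\int\psi h\,dW_0+o_p(\rho). \tag{A.18}$$
Applied to the components of $h_\psi$, this is (A.11).

*Step 4: the equation for $\theta$.* Put $\xi=S_{\theta_n,W_n}-S_{\theta_n,W_0}$ where $q>0$, and $\xi=0$ elsewhere. Then $|\xi|\le Cb$ and $2\dot s=(1-s^2)\xi$. The usual parametric expansion gives
$$\mathbb P_nS_{\theta_n,W_0}=\mathbb P_nS-\mathcal I\Delta+o_p(\rho).$$

To treat $\mathbb P_n\xi$, write $\xi=2\dot s+s^2\xi$. By Lemma A.1(c), Hölder's inequality and (A.17),
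$$\mathbb P_n[bs^2]\le C\|s\|^{2-\epsilon}+o_p(n^{-1/2})=o_p(\rho).$$
By Lemma A.1(c) and (A.14), $\mathbb P_n\dot s=\int\dot sp+o_p(\rho)$. Since $(1+s)p=(1-s)q$,
$$2\int\dot sp=\int(1-s)^2\xi q=\int\xi q+O\Big(\int|\xi||s|q\Big).$$
Where $s>\frac12$, the last integrand is at most $Cbs^2(p+q)$. Where $s\le\frac12$, we have $|\xi|q=2|\dot s|p/(1-s)^2\le8|\dot s|p$. Hölder's inequality, Lemma A.1(b) and (A.17) therefore give
$$\int|\xi||s|q\le CV^{1-\epsilon}+CV^{1/2}V^{1/3-\epsilon}=o_p(\rho),$$
because $\frac54\cdot\frac56>1$.

Finally, $\int\dot q=\int\dot p=0$. By Lemma A.1(d),
$$\int\xi q=-\int S_{\theta_n,W_0}(q-p)=-\int B^*S\,d(W_n-W_0)+o_p(\rho).$$
Since $B^*S=B^*Bh_*$, we may substitute (A.18) for the components of $h_*$. As $\tilde{\mathcal I}=\mathcal I-P_0[Bh_*S']$, the result is (A.12). ∎

### A.5 Proofs of Theorems 2–4

**Consistency.** Suppose that $p_{\theta,W}=p_0$ almost everywhere. By the reduction to orthants, the two laws of $(Y,X)$ restricted to $\{Z\le t\}$ agree for almost every $t$. So the laws of $(Y,X,Z)$ agree. Then $z'(\Lambda-\Lambda_0)x$ is almost everywhere the sum of a function of $z$ and a function of $x$. Assumption 2 gives $\Lambda=\Lambda_0$, and hence $W=W_0$. Assumptions 1 and 2 identify the remaining parameters.

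The space $\Theta\times\mathcal W$ is compact for the weak topology. The function $\log(p_{\theta,W}/p_0)$ is upper semicontinuous on it, because the boxes are closed. It is bounded above by $Cb+\log(1/|A|)$, which is $P_0$-integrable. Wald's theorem (van der Vaart, 1998, Theorem 5.14) shows that any sequence with $\mathbb P_n\log(p_{\theta,W}/p_0)\ge-o_p(1)$ is consistent.

This condition holds for maximizers of $\ell_n+\sqrt n\,v'\chi$, since $\chi$ is bounded. For $\mathcal W$, compare with $(\theta_0,W_0)$. For $\mathcal U_n$, first spread the $W_0$-mass of each augmented box uniformly over it. By Step 1 of Lemma A.2, this changes $\ell_n/n$ by $o_p(1)$.

**Proof of Theorems 2 and 3(b).** Split $v=(v_1,v_2)$ according to the two parts of $\chi$. With probability tending to one, a maximizer $(\theta_n,W_n)$ of $\ell_n+\sqrt n\,v'\chi$ has $\theta_n$ interior to $\Theta$. Then $\mathbb P_nS_{\theta_n,W_n}=-v_1/\sqrt n$.

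Apply Lemma A.2 with $\tau_n=v_2/\sqrt n$. Since $\tilde{\mathcal I}$ is nonsingular, (A.12) gives first $\Delta=O_p(n^{-1/2})$ and then
$$\sqrt n\,\Delta=\tilde{\mathcal I}^{-1}(\sqrt n\,\mathbb P_n\tilde S+v_1-\Gamma'v_2)+o_p(1).$$
Insert this in (A.11). Because $\tilde S$ is orthogonal to $Bh_\psi$,
$$\Sigma=\begin{pmatrix}\tilde{\mathcal I}^{-1}&-\tilde{\mathcal I}^{-1}\Gamma'\\-\Gamma\tilde{\mathcal I}^{-1}&\Sigma_0+\Gamma\tilde{\mathcal I}^{-1}\Gamma'\end{pmatrix},$$
and we obtain
$$\sqrt n(\hat\chi_n^v-\chi_0)=\sqrt n\,\mathbb P_n\tilde\chi+\Sigma v+o_p(1).$$
The case $v=0$ is the expansion in Theorem 2. Subtracting it gives Theorem 3(b).

For bounded centred $h$, the submodel $(\theta_0+\varepsilon u,(1+\varepsilon h)W_0)$ has score $S'u+Bh$. The derivative of $\chi$ along it is $(u,\int\psi h\,dW_0)$, which equals $E[\tilde\chi(S'u+Bh)]$. The components of $\tilde\chi$ are themselves scores of this form. They are orthogonal to the scores for the laws of $X$ and of the inspection times. Thus $\tilde\chi$ is the efficient influence function, and the estimator is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

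**Proof of Theorem 3(a).** The function $pl_n$ is Lipschitz, with constant $C\sum_ib(Y_i)$. Wherever its restriction to a segment is differentiable, its derivative equals the corresponding directional derivative of $\ell_n(\cdot,W)$ at any maximizing $W$.

Lemma A.2 holds for arbitrary random sequences. Hence (A.12), with $\tau_n=0$, holds uniformly over $|\Delta|\le C/\sqrt n$. Integrating it along the segment from $\theta_0$ gives the expansion.

The maximizer under a true hypothesis is consistent by Wald's theorem. It is $\sqrt n$-consistent by (A.12), applied to the free coordinates. Maximizing the quadratic expansion with and without the constraint gives the $\chi_k^2$ limit. ∎

**Proof of Theorem 4.** The preceding arguments apply with $f=b=m=1$ and no parameter $\theta$. Equation (A.11), with $\tau_n=0$, gives the expansion, and efficiency follows as above.

For the likelihood ratio, define the convex function
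$$M_n(v)=\max_W\Big\{\ell_n(W)+\sqrt n\,v'\int\psi\,d(W-W_0)\Big\}.$$
At a maximizer, $\sqrt n\int\psi\,d(W-W_0)$ is a subgradient of $M_n$. Put $U_n=\sqrt n\,\mathbb P_nBh_\psi$. Integrating (A.11) gives, uniformly on bounded sets,
$$M_n(v)-M_n(0)=v'U_n+\tfrac12v'\Sigma_0v+o_p(1).$$
By (5), $\Sigma_0$ is nonsingular when the components of $\psi$ are linearly independent modulo constants. Convexity then gives
$$2\{M_n(0)-\inf_vM_n(v)\}=U_n'\Sigma_0^{-1}U_n+o_p(1)\xrightarrow{d}\chi_k^2 .$$
Here $\ell_n$ is concave in $W$, so its maximum subject to a given value of $\int\psi\,dW$ is a concave, upper semicontinuous function of that value. By Fenchel duality, $\inf_vM_n(v)$ is the maximum of $\ell_n$ under the hypothesis. Since $M_n(0)$ is the unrestricted maximum, the proof is complete. ∎
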